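# Gap-Free Convergence of the Decoupled Structure-Preserving Doubling Algorithm via Its Kernel Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoupled structure-preserving doubling algorithm (dSDA) for algebraic Riccati equations inverts a growing kernel, and its truncated version forms a small matrix $\Upsilon_{k+1}$ in each step. We ask what their determinants say about convergence. Without truncation, $\log\det\Upsilon_{k+1}$ increases to $\mathcal I=\log\det(I+XY)$, where $X$ and $Y$ solve the equation and its dual. We show that this number can replace the spectral gap. Consider any stabilizable and detectable problem, in exact arithmetic and without truncation, and let $r=\operatorname{rank}X$. The residuals $\rho_k$ of the underlying discrete-time equation, measured relative to $X$, satisfy $\sum_k2^k\rho_k\le2(r+\mathcal I)$. Once $2^k\ge2r$, the $k$th iterate has backward error at most $2^{-k}(18r^2+\mathcal I)$ in that equation. Continuous-time versions follow, the second for large enough shifts and $k$. If $A+A^T<0$, we also obtain a dimension-free bound on the absolute error, in which the input gain enters only through its squared logarithm. Examples show that the dependence on $r$, $\mathcal I$ and the gain is sharp up to constants.

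**Key words.** algebraic Riccati equation, decoupled structure-preserving doubling algorithm, backward error, Toeplitz determinant

**AMS subject classifications.** 15A24, 65F30, 65H10

## 1. Introduction

We consider the continuous-time algebraic Riccati equation (CARE)

$$\mathcal C(X):=A^TX+XA-XGX+H=0,\tag{1.1}$$

with $A\in\mathbb R^{n\times n}$, $G=BB^T$, $H=C^TC$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{l\times n}$. After a Cayley transform, the structure-preserving doubling algorithm (SDA) [1, 7] produces iterates $H_k\to X$ and $G_k\to Y$. Here $X$ and $Y$ are the positive semi-definite solutions of (1.1) and its dual.

The existing convergence theory rests on the closed-loop spectrum. Lin and Xu [17] bound $X-H_k$ by $(R^T)^{2^k}(X+XYX)R^{2^k}$, where $R$ is the discrete closed-loop matrix. The estimates of Del Moral and Horton [8] also involve powers of $R$. Such bounds give no decay until $2^k$ exceeds the reciprocal of the gap between the spectrum of $R$ and the unit circle. When the gap is zero, linear convergence is known under conditions on the Jordan structure [6, 14]. Those results are asymptotic and concern one fixed problem. To our knowledge, no bound is available that is uniform in the gap.

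Guo, Chu, Liang and Lin [11] wrote $H_k$ in a decoupled form with kernel $(I+Y_k^TY_k)^{-1}$. In [12] they added truncation, and each step of the resulting dSDA$_t$ forms a small matrix $\Upsilon_{k+1}$ as a by-product. They treat the growth of $Y_k$ as a source of ill-conditioning. They also report runs whose residuals first fall and then spin out [12, Section 5].

This suggests a question. *How late and how high can the residual of the doubling iteration rise, and do the kernel and $\Upsilon_{k+1}$ control it?* We answer it for the untruncated iteration in exact arithmetic. The controlling quantity is

$$\mathcal I:=\log\det(I+XY)=\lim_{k\to\infty}\log\det\Upsilon_{k+1}.$$

Several ingredients have precedents. The kernel has Toeplitz structure [13], and our Lemma 3.1 is a Szegő–Widom formula of the classical state-space type [10]. Turning such a finite sum into a $1/t$ bound by monotonicity is the idea behind the prediction bound of Sharan, Kakade, Liang and Valiant [18]. For $G=0$, Theorems 3.3 and 4.2 are discrete, vector-valued relatives of inequalities for exponential sums due to Borwein and Erdélyi [5] and Kós [15]; see also [9]. Viewing a Riccati iterate as the solution of a modified equation goes back to [4]. What we add is the passage from the determinant formula to the full residual, backward error and forward error of the nonlinear iteration.

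### Main Contributions

Throughout, the problem is stabilizable and detectable, and $r=\operatorname{rank}X$.

1. The discrete-time residuals relative to $X$ share a budget: $\sum_k2^k\rho_k\le2(r+\mathcal I)$. Late spin-outs do occur in exact arithmetic, and the budget describes their cost up to absolute constants.
2. For $2^k\ge2r$, the iterate $H_k$ is the exact stabilizing solution of a discrete-time equation with backward error at most $2^{-k}(18r^2+\mathcal I)$. Since $\mathcal I\le r\log(1+\|X\|\|Y\|)$, backward error $\varepsilon\le1$ takes $\log_2(r^2/\varepsilon)+\log_2\log(e+\|X\|\|Y\|)+O(1)$ steps, whatever the gap.
3. If $A+A^T<0$, the absolute error is $O(2^{-k})$. The constant does not involve $n$ and grows only with the squared logarithm of the input gain. The square cannot be improved.

### Organization

Section 2 collects preliminaries. Section 3 relates the determinants to the residuals, and Section 4 contains the error analysis. Section 5 gives examples of sharpness, and Section 6 concludes. Two proofs are deferred to Appendices A and B.

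### Notations

Inequalities between symmetric matrices refer to the semi-definite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $M^\dagger$ is the pseudoinverse. A matrix is d-stable if its eigenvalues lie in the open unit disk.

## 2. Preliminaries

For $G_0,H_0\ge0$, the discrete-time equation (DARE) is $X=\mathcal F(X)$, where

$$\mathcal F(P):=H_0+A_0^TP(I+G_0P)^{-1}A_0 .$$

We assume that it is stabilizable and detectable, with $H_0\ne0$. The SDA reads

$$\begin{aligned}
A_{k+1}&=A_k(I+G_kH_k)^{-1}A_k,\\
G_{k+1}&=G_k+A_k(I+G_kH_k)^{-1}G_kA_k^T,\\
H_{k+1}&=H_k+A_k^TH_k(I+G_kH_k)^{-1}A_k .
\end{aligned}$$

We use the following standard facts [1, 16, 17]. The DARE and its dual have unique solutions $X,Y\ge0$, and $R:=(I+G_0X)^{-1}A_0$ is d-stable. The sequences $X_t:=\mathcal F^t(0)$ and $G_k$ increase to $X$ and $Y$. For $P\ge0$,

$$\mathcal F^{2^k}(P)=H_k+A_k^TP(I+G_kP)^{-1}A_k.\tag{2.1}$$

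In particular $H_k=X_{2^k}$. We write $E_t:=X-X_t$.

For a stabilizable and detectable CARE, choose $\gamma>0$ with $A_\gamma:=A-\gamma I$ nonsingular, and put

$$F=I+2\gamma A_\gamma^{-1},\quad U=\sqrt{2\gamma}\,A_\gamma^{-1}B,\quad V=\sqrt{2\gamma}\,CA_\gamma^{-1},\quad D=CA_\gamma^{-1}B.$$

The starting values are [11, Section 3.2]

$$A_0=F-U(I+D^TD)^{-1}D^TV,\quad G_0=U(I+D^TD)^{-1}U^T,\quad H_0=V^T(I+DD^T)^{-1}V.$$

This DARE satisfies our assumptions and has the same $X$ and $Y$ as the CARE. With $A_c:=A-GX$, we have $R=(A_c+\gamma I)(A_c-\gamma I)^{-1}$ [7, 12]. Let $\alpha$ be the spectral radius of $A_c$, which equals that of the Hamiltonian matrix. Completing the square gives

$$x^T\mathcal F(P)x=\min_u\big\{\|u\|^2+\|Vx+Du\|^2+(Fx+Uu)^TP(Fx+Uu)\big\}.\tag{2.2}$$

The quadratic part in $u$ has the matrix $\Psi(P):=I+D^TD+U^TPU$.

The dSDA [11] represents the iterates as

$$G_k=2\gamma\breve U_k(I+Y_kY_k^T)^{-1}\breve U_k^T,\qquad H_k=2\gamma\breve V_k(I+Y_k^TY_k)^{-1}\breve V_k^T .$$

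Here $\breve U_k$ and $\breve V_k$ are block Krylov matrices, $T_k=\breve U_k^T\breve V_k$, $Y_0=D^T$ and $Y_{k+1}=\begin{bmatrix}0&Y_k\\Y_k&2\gamma T_k\end{bmatrix}$. When nothing is truncated, the matrix $\Upsilon_{k+1}:=\Upsilon^G_{k+1}$ of [12, Section 3.1] is diagonal, and its entries other than $1$ are the eigenvalues of $I+G_kH_k$ other than $1$.

The next lemma links the residuals of the CARE and the DARE. Part (a) is familiar for the iterates of RADI [3].

**Lemma 2.1.** *Let $P\ge0$ and $\Delta:=\mathcal F(P)-P\ge0$. Put $M:=A-GP-\gamma I$ and $\theta:=\|B^T\Delta B\|/(2\gamma)$.*

*(a) $\mathcal C(P)\ge0$.*

*(b) If $\theta<1$, then $\mathcal C(P)\le M^T\Delta M/(2\gamma(1-\theta))$.*

*(c) If $P\le X$, then $|\det M|\le|\det(A_c-\gamma I)|$.*

The proof is in Appendix A.

**Remark 2.2 (normalization).** If $Xx=0$, the DARE gives $H_0x=0$ and $XA_0x=0$. In an orthonormal basis adapted to $\operatorname{range}X\oplus\ker X$, the matrix $A_0$ is therefore block lower triangular and $X_t=X_{t,11}\oplus0$. The blocks $X_{t,11}$ are the iterates for the leading $r\times r$ blocks of $A_0,G_0,H_0$, and $\det(I+G_0X_t)$ depends on these blocks only. The same reduction applies to the CARE, and it does not increase $\alpha$. We may thus assume $n=r$ and $X>0$. A further change of state coordinates makes any one positive definite iterate, or $X$ itself, equal to $I$.

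## 3. Kernel Determinants and Residuals

### 3.1. A sum rule

Define the nonnegative, nonincreasing sequence

$$\omega_t:=\log\det(I+G_0X)-\log\det(I+G_0X_t).$$

**Lemma 3.1.** *It holds that $\sum_{t\ge0}\omega_t=\mathcal I$, and hence $\omega_t\le\mathcal I/(t+1)$. For a CARE and $k\ge1$,*

$$\frac{\det(I+Y_{k+1}^TY_{k+1})}{\det(I+Y_k^TY_k)^2}=\det\Upsilon_{k+1}=\det(I+G_kH_k)\ \uparrow\ e^{\mathcal I}.\tag{3.1}$$

*Proof.* Let $\pi_N(P):=\prod_{t<N}\det(I+G_0\mathcal F^t(P))$. We claim that

$$\pi_N(P)=\pi_N(0)\det(I+G_kP)\qquad(N=2^k).$$

This is clear for $k=0$. With $Z=P(I+G_kP)^{-1}$, (2.1) gives

$$\det(I+G_k\mathcal F^N(P))=\det(I+G_kH_k)\det\big(I+(G_{k+1}-G_k)Z\big).$$

Also $(I+(G_{k+1}-G_k)Z)(I+G_kP)=I+G_{k+1}P$. By induction,

$$\pi_{2N}(P)=\pi_N(P)\,\pi_N(\mathcal F^N(P))=\pi_N(0)^2\det(I+G_kH_k)\det(I+G_{k+1}P).$$

Comparison with the case $P=0$ proves the claim for $k+1$. Taking $P=X$ gives $\sum_{t<2^k}\omega_t=\log\det(I+G_kX)$, which tends to $\mathcal I$.

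For (3.1), the Schur complement of the leading block $I+Y_kY_k^T$ in $I+Y_{k+1}Y_{k+1}^T$ is

$$I+Y_kY_k^T+4\gamma^2T_k(I+Y_k^TY_k)^{-1}T_k^T .$$

Its determinant is $\det(I+Y_kY_k^T)\det(I+G_kH_k)$. ∎

The error representation in the next lemma is known; see, for example, [8]. We need it together with a determinant identity.

**Lemma 3.2.** *Let $X=I$, $\widehat G:=(I+G_0)^{-1}G_0$ and $\check G:=I-\widehat G-RR^T$. Put*

$$W_t:=\sum_{s<t}R^s\widehat G(R^T)^s,\qquad \check W_t:=\sum_{s<t}R^s\check G(R^T)^s .$$

*(a) The matrix $S_t:=E_t^{1/2}\widehat GE_t^{1/2}$ satisfies $0\le S_t<I$ and $\omega_t=-\log\det(I-S_t)$. Moreover,*

$$E_{t+1}=R^TE_t^{1/2}(I-S_t)^{-1}E_t^{1/2}R .$$

*(b) $\check G\ge0$, so that $\|R\|\le1$. Furthermore,*

$$E_t=(R^T)^t(I-W_t)^{-1}R^t,\qquad \det X_t=e^{\omega_0+\dots+\omega_{t-1}}\det\check W_t .$$

*Proof.* (a) We have $0\le\widehat G<I$, $0\le E_t\le I$ and $I+G_0X_t=(I+G_0)(I-\widehat GE_t)$. This gives the first two claims. The last follows from

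$$\mathcal F(I)-\mathcal F(X_t)=A_0^T(I+G_0)^{-1}E_t(I+G_0X_t)^{-1}A_0=R^TE_t(I-\widehat GE_t)^{-1}R .$$

(b) The DARE gives $\|(I+G_0)^{-1/2}A_0\|\le1$. Hence $RR^T\le(I+G_0)^{-1}=I-\widehat G$.

Suppose inductively that $I-W_t>0$ and $E_t=K^TK$ with $K=(I-W_t)^{-1/2}R^t$; this holds for $t=0$. Then $K\widehat GK^T$ has the same eigenvalues as $S_t$, and

$$I-W_{t+1}=(I-W_t)^{1/2}(I-K\widehat GK^T)(I-W_t)^{1/2}.$$

So $I-W_{t+1}>0$ and $\det(I-W_{t+1})=e^{-\omega_t}\det(I-W_t)$. The identity $E_t(I-\widehat GE_t)^{-1}=K^T(I-K\widehat GK^T)^{-1}K$ gives the formula for $E_{t+1}$. Finally,

$$\det X_t=\det(I-KK^T)=\frac{\det\big(I-W_t-R^t(R^T)^t\big)}{\det(I-W_t)},$$

and $I-R^t(R^T)^t=W_t+\check W_t$ by telescoping. ∎

### 3.2. The residual budget

Let

$$\rho_k:=\operatorname{tr}\big(X^\dagger[\mathcal F(H_k)-H_k]\big).$$

This controls the whole residual, since $0\le\mathcal F(H_k)-H_k\le\rho_kX$.

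**Theorem 3.3.** *For every stabilizable and detectable DARE,*

$$\rho_k\le\frac{r+\mathcal I}{2^k+1}\quad(k\ge0),\qquad\sum_{k\ge0}2^k\rho_k\le2(r+\mathcal I).\tag{3.2}$$

*For a CARE with any admissible shift $\gamma$, we have $\mathcal C(H_k)\ge0$, and (3.2) also holds with $\rho_k$ replaced by*

$$\frac{2\gamma}{(\gamma+3r\alpha)^2}\operatorname{tr}\big(X^\dagger\mathcal C(H_k)\big).$$

*Proof.* Normalize $X=I_r$. The residual need not be monotone, so we dominate it by

$$\phi_t:=\operatorname{tr}(E_t-R^TE_tR)=\operatorname{tr}\big(E_t(I-RR^T)\big).$$

This sequence is nonincreasing, because $E_t$ is nonincreasing and $RR^T\le I$.

Let $Z=(I-S_t)^{-1/2}E_t^{1/2}R$. By Lemma 3.2(a), $Z^TZ=E_{t+1}\le I$ and

$$E_t-R^TE_tR=(X_{t+1}-X_t)+Z^TS_tZ\ \ge0.\tag{3.3}$$

Since $0\le\operatorname{tr}(Z^TS_tZ)\le\operatorname{tr}S_t\le\omega_t$, we obtain

$$\operatorname{tr}(X_{t+1}-X_t)\le\phi_t\le\operatorname{tr}(X_{t+1}-X_t)+\omega_t .$$

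Thus $\rho_k\le\phi_{2^k}$, and $\sum_t\phi_t\le r+\mathcal I$ by Lemma 3.1. Monotonicity gives

$$(2^k+1)\phi_{2^k}\le\sum_{t\le2^k}\phi_t,\qquad 2^{k-1}\phi_{2^k}\le\sum_{2^{k-1}<t\le2^k}\phi_t .$$

These imply (3.2), even with $\phi_{2^k}$ in place of $\rho_k$.

For the CARE, positivity is Lemma 2.1(a). Direct expansion shows that

$$\mathcal C(X_t)+E_tGE_t=-A_c^TE_t-E_tA_c=\frac1{2\gamma}(A_c-\gamma I)^T(E_t-R^TE_tR)(A_c-\gamma I).$$

Hence $\operatorname{tr}\mathcal C(X_t)\le(\gamma+\|A_c\|)^2\phi_t/(2\gamma)$, and it remains to bound $\|A_c\|$ in the present coordinates.

The matrix $Q=-(A_c+A_c^T)=G+H$ is positive semi-definite, with trace at most $2r\alpha$. Let $N$ be the strictly triangular part of a complex Schur form of $A_c$. Then $2\|N\|_F^2\le\|Q\|_F^2\le(2r\alpha)^2$. So $\|A_c\|\le(1+\sqrt2\,r)\alpha\le3r\alpha$. ∎

**Remark 3.4.** A residual $\rho_k=h$ requires $\det(I+XY)\ge\exp(2^kh-r)$. For fixed $r$ and $h$, delaying a spin-out therefore costs conditioning that is doubly exponential in $k$.

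## 4. Error Analysis

### 4.1. Backward error

Theorem 3.3 measures the residual against $X$. We now measure it against the iterate itself. This needs a bound on the growth of Gramians, proved in Appendix B.

**Lemma 4.1.** *Let $R\in\mathbb R^{r\times r}$ have spectral radius at most $1$. Let $\check G\ge0$ and $\check W_t=\sum_{s<t}R^s\check G(R^T)^s$, with $\check W_r>0$. Then*

$$\beta_t:=\log\det\check W_{t+1}-\log\det\check W_t$$

*is nonincreasing for $t\ge r$, and $\beta_t\le18r^2/(t+1)$ for $t\ge2r-1$.*

**Theorem 4.2.** *Let the DARE be stabilizable and detectable, and let $2^k\ge2r$. Then $H_k$ has the same range as $X$. The numbers*

$$\delta_k:=\log\det\big(I+H_k^\dagger[\mathcal F(H_k)-H_k]\big)$$

*are nonincreasing in $k$, and*

$$H_k\le\mathcal F(H_k)\le e^{\delta_k}H_k,\qquad\delta_k\le\frac{18r^2+\mathcal I}{2^k}.\tag{4.1}$$

*Moreover, $H_k$ is the stabilizing solution of a DARE with coefficients $e^{-\delta_k/2}A_0$, $G_0$ and $H_0'\ge0$, where $-\delta_kH_k\le H_0'-H_0\le\delta_kH_k$.*

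*Proof.* Normalize $X=I_r$. Since $X_t\to I$, Lemma 3.2(b) shows that $\check W_t>0$ for large $t$. By the Cayley–Hamilton theorem, $\check W_t>0$ for all $t\ge r$, and so $X_t>0$ for these $t$. The same lemma gives

$$\log\det X_{t+1}-\log\det X_t=\omega_t+\beta_t .$$

Both terms are nonincreasing, and Lemmas 3.1 and 4.1 bound them. Taking $t=2^k$ proves the claims about $\delta_k$. All eigenvalues of $X_t^{-1}X_{t+1}$ are at least $1$, so each is at most their product. This proves (4.1).

Return to the original coordinates and write $\delta=\delta_k$. Put

$$Z=H_k-e^{-\delta}\mathcal F(H_k),\qquad H_0'=e^{-\delta}H_0+Z .$$

Then $H_k$ solves the stated DARE. Both $Z$ and $(1-e^{-\delta})H_0$ lie between $0$ and $\delta H_k$, and their difference is $H_0'-H_0$. Since $H_0'\ge e^{-\delta}H_0$ and $e^{-\delta/2}\le1$, the new DARE is stabilizable and detectable. Its positive semi-definite solution is therefore the stabilizing one. ∎

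For example, let $n\le1000$, and let $\|X\|$ and $\|Y\|$ be below the double precision overflow threshold $2^{1024}$. Then $\mathcal I\le1420\,r$. In exact arithmetic, $78$ steps give $\delta_k\le2^{-53}$ for every such problem, however small its gap.

**Corollary 4.3.** *For a stabilizable and detectable CARE, let $\gamma\ge r\alpha$ be an admissible shift and let $2^k\ge3(18r^2+\mathcal I)$. Then*

$$0\le\mathcal C(H_k)\le\eta H_k,\qquad\eta:=13\gamma\,\frac{18r^2+\mathcal I}{2^k}.$$

*Consequently, $H_k$ is the stabilizing solution of a CARE with coefficients $A-\frac\eta2I$, $G$ and $H'$, where $H\le H'\le H+\eta H_k$.*

*Proof.* Reduce to $n=r$ and normalize $P=H_k=I$. Use the notation of Lemma 2.1, and write $\delta=\delta_k\le1/3$. Then $\det(I+\Delta)=e^\delta$ and $\|\Delta\|\le e^\delta-1<0.4$.

From $A_c^TX+XA_c=-H-XGX$ we get

$$\|B^TB\|\le\operatorname{tr}(GX)\le-2\operatorname{tr}A_c\le2r\alpha\le2\gamma .$$

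Hence $\theta<0.4$, and Lemma 2.1(b) gives $\gamma\,\mathcal C(P)\le M^T\Delta M$.

Next, $\mathcal C(P)\ge(A-G)+(A-G)^T$, so $M^TM\ge\gamma^2I-\gamma\,\mathcal C(P)$. Together these give $M^T(I+\Delta)M\ge\gamma^2I$. All singular values of $\gamma^{-1}(I+\Delta)^{1/2}M$ are thus at least $1$, and the largest is at most their product. By Lemma 2.1(c),

$$\|M\|\le\gamma\,e^{\delta/2}\frac{|\det M|}{\gamma^r}\le\gamma\,e^{\delta/2}\Big(1+\frac\alpha\gamma\Big)^r\le\gamma\,e^{1+\delta/2}.$$

Therefore $\|\mathcal C(P)\|\le\gamma e^{2+\delta}(e^\delta-1)\le13\gamma\delta\le\eta$.

Finally, in the original coordinates, take $H'=H+\eta H_k-\mathcal C(H_k)$. As before, the new equation is stabilizable and detectable. ∎

### 4.2. Forward error for dissipative problems

The preceding bounds involve the exact rank $r$, which may be close to $n$ in large-scale problems. If $A+A^T<0$, we can remove it and bound the error itself. In this case $\sigma:=\|F\|<1$ for every $\gamma>0$. Let $P_o$ and $P_c$ solve

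$$A^TP_o+P_oA+H=0,\qquad AP_c+P_cA^T+G=0 .$$

We call $\|P_o\|\|P_c\|$ the gain, and put $L:=\log(1+4\|P_o\|\|P_c\|)$.

**Theorem 4.4.** *If $A+A^T<0$, then for all $k\ge0$,*

$$\operatorname{tr}(X-H_k)\le\frac{\|V\|_F^2}{(1-\sigma)^2}\cdot\frac{1+2\mathcal I}{2^k+1},\qquad \mathcal I\le\min(m,l)\Big(L+\frac{L(L+2)}{2c}\Big),\tag{4.2}$$

*with $c=2\log(1/\sigma)$. If $A$ is also symmetric, with condition number $\kappa$, one may take $c=\pi^2/\log(4\kappa)$ instead.*

*Proof.* Let $s_t=\operatorname{tr}E_t$ and $\Psi_t=\Psi(X_t)$. For $P=X_t$, the minimizer in (2.2) is $u=-K_tx$, where $K_t=\Psi_t^{-1}(D^TV+U^TX_tF)$. Thus

$$K_t^T\Psi_tK_t=V^TV+F^TX_tF-X_{t+1}.$$

Taking traces gives $\|\Psi_t^{1/2}K_t\|_F\le\|V\|_F$, a bound that does not depend on $B$. Using the same $u$ in (2.2) with $P=X$ gives

$$E_{t+1}\le(F-UK_t)^TE_t(F-UK_t).$$

Since $\det(I+G_0P)=\det\Psi(P)/\det\Psi(0)$, we have

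$$e^{\omega_t}=\det\big(I+\Psi_t^{-1/2}U^TE_tU\Psi_t^{-1/2}\big).$$

If $\omega_t\le1$, then $\|E_t^{1/2}U\Psi_t^{-1/2}\|^2\le e^{\omega_t}-1\le2\omega_t$. Hence $\sqrt{s_{t+1}}\le\sigma\sqrt{s_t}+\sqrt{2\omega_t}\,\|V\|_F$, and by convexity,

$$s_{t+1}\le\sigma s_t+\frac{2\|V\|_F^2}{1-\sigma}\,\omega_t.\tag{4.3}$$

We also have $X\le P_o=\sum_j(F^T)^jV^TVF^j$, so $s_t\le\|V\|_F^2/(1-\sigma)$ for all $t$. Thus (4.3) holds for $\omega_t>1$ as well. Summing (4.3) and using Lemma 3.1 gives

$$\sum_ts_t\le\frac{\|V\|_F^2(1+2\mathcal I)}{(1-\sigma)^2}.$$

Since $s_t$ is nonincreasing, the first inequality in (4.2) follows.

For the second, $Y\le P_c$ gives $\mathcal I\le\sum_i\log(1+\|P_c\|\lambda_i(P_o))$, with the eigenvalues in decreasing order. We have

$$\lambda_{jl+1}(P_o)\le4e^{-cj}\|P_o\|.$$

For the first choice of $c$, this holds because $P_o-(F^T)^jP_oF^j$ has rank at most $jl$. For the second, it is the bound of Beckermann and Townsend for symmetric Lyapunov equations [2]. Comparing the sum with an integral,

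$$\mathcal I\le l\Big(L+\frac1c\int_0^{e^L-1}\frac{\log(1+s)}s\,ds\Big)\le l\Big(L+\frac{L^2/2+L}{c}\Big).$$

The last step uses $\log(1+s)/s\le(1+\log(1+s))/(1+s)$. Exchanging $P_o$ and $P_c$ replaces $l$ by $m$. ∎

Fix $A$, $C$, $\gamma$, $m$ and an absolute tolerance, and let $B$ grow. By (4.2), the number of Krylov blocks $2^k$ that the dSDA needs is $O(\log^2\|B\|)$. The gap-based bound can require $2^k$ of order $\|B\|$ before it gives any decay, as happens already for $n=1$.

## 5. Examples

All examples are exact. Any triple $(F,U,V)$ with $F-I$ nonsingular comes from a CARE, through

$$A_\gamma=2\gamma(F-I)^{-1},\qquad B=A_\gamma U/\sqrt{2\gamma},\qquad C=VA_\gamma/\sqrt{2\gamma}.$$

Then $D=V(F-I)^{-1}U$. Let $J$ be the shift matrix with $Je_1=0$ and $Je_{i+1}=e_i$.

**Example 5.1 (equality).** Take $n=2^k+1$, $F=J$, $U=0$ and $V=e_1^T$. Then $X_t=I_t\oplus0$ for $t\le n$, $X=I$ and $\mathcal I=0$. So $\rho_k=1=(r+\mathcal I)/(2^k+1)$.

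**Example 5.2 (spin-outs in exact arithmetic).** For a scalar CARE with $G,H>0$ and $\alpha=\sqrt{A^2+GH}<\gamma$, put

$$q:=R^2=\Big(\frac{\gamma-\alpha}{\gamma+\alpha}\Big)^2,\qquad\Lambda:=XY=\frac{\alpha+A}{\alpha-A}.$$

Every pair $q\in(0,1)$, $\Lambda>0$ occurs. In Lemma 3.2(b), $1-W_t\to e^{-\mathcal I}=1/(1+\Lambda)$, and therefore

$$\frac{X_t}X=\frac{1-q^t}{1+\Lambda q^t}.\tag{5.1}$$

Given $k$ and $h\in[2^{-k},1]$, let $N=2^k$, $q=e^{-h}$ and $\Lambda=e^{hN}$. Then

$$\rho_k\ge\tfrac12(1-e^{-hN})\tanh(h/2)\ge h/7,\qquad r+\mathcal I\le3\cdot2^kh .$$

At every other step, $\rho_j\le e^{1-hN/2}$. This follows from $X_t/X\le e^{-h(N-t)}$ for $j<k$, and from $E_{2N}/X\le2e^{-hN}$ for $j>k$. For instance, $h=1$ and $k=7$ give $\rho_7\ge1/7$, while $\rho_j<10^{-27}$ for all $j\ne7$.

The quantities $\rho_k$, $r$ and $\mathcal I$ add over direct sums. So for any finite set of steps and any heights $h_k\in[2^{-k},1]$, some CARE has

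$$\rho_k\ge h_k/7\ \text{ at those steps},\qquad r+\mathcal I\le3\sum_k2^kh_k .$$

This is a converse to the budget in (3.2), up to absolute constants.

Formula (5.1) also shows that $H_k/X\to0$ as $q\to1$ with $k$ and $\Lambda$ fixed. Hence no bound on the relative forward error that tends to zero can depend on $k$, $r$ and $\mathcal I$ alone.

**Example 5.3 (both terms in (4.1) are needed).** In (5.1), take $N=2^k$, $q=e^{-1}$ and $\Lambda=Ne^N$. Then

$$\delta_k\ge\log\frac{1+N}{1+N/e}\to1,\qquad \mathcal I/N\to1 .$$

So the coefficient $1$ of $\mathcal I$ is optimal.

Next take $U=0$, $V=e_1^T$ and $F=\vartheta(I+J)$ with $0<\vartheta<1$. Then $\mathcal I=0$ and $r=n$. As $\vartheta\uparrow1$, the matrix $X_t$ tends to the matrix with entries $\sum_{s<t}\binom si\binom sj$, $0\le i,j<n$. Its determinant is a polynomial in $t$ of degree $n^2$, whose leading coefficient is a positive multiple of the Hilbert determinant. Therefore

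$$\lim_{k\to\infty}\ \lim_{\vartheta\uparrow1}\ 2^k\delta_k=r^2 .$$

The increments have rank one, so $e^{\delta_k}$ is the smallest factor allowed in (4.1).

**Example 5.4 (the squared logarithm in (4.2) is needed).** Fix $\sigma\in(0,1)$. Let $0<\varepsilon\le1/4$, and let $d\ge\log(1/\varepsilon)$ be an integer. Put

$$a=\sqrt{1-2\varepsilon},\qquad\nu=\lceil d/\varepsilon\rceil,\qquad\mu^2=\nu^3a^{-2\nu}/\varepsilon,$$

$$g(z)=\sum_jg_jz^j=\mu(1-z^d)(a-z^d).$$

Take $n=2d$, $F=\sigma J$, $V=e_1^T$ and $U=(\sigma^{1-j}g_j)_{j=1}^n$. Since $\|F\|=\sigma<1$, the corresponding CARE has $A+A^T<0$. We have $VF^{j-1}U=g_j$, and $D=g_0$ because $g(1)=0$. Also $\log\mu^2\le15d$ and $\|U\|\le3\mu\sigma^{-2d}$. Thus $L\le c_\sigma d$, with $c_\sigma$ depending only on $\sigma$.

By (2.2), $e_1^TX_Ne_1$ is the minimum of $\sum_{t<N}(u_t^2+y_t^2)$ subject to the power series identity $y(z)=1+g(z)u(z)$. Likewise, $e_1^TXe_1$ is the minimum of the infinite sum.

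For square-summable $u$, we have $y(\zeta)=1$ at the $d$ roots of $\zeta^d=a$. Averaging over these roots gives $\sum_jy_{jd}a^j=1$. By the Cauchy–Schwarz inequality,

$$e_1^TXe_1\ge1-a^2=2\varepsilon .$$

For $N\le d\nu$, choose $u=-1/g$, so that $y=0$. Then

$$e_1^TX_Ne_1\le\mu^{-2}\sum_{j<\nu}(j+1)^2a^{-2j-2}\le\varepsilon .$$

Hence $\|X-H_k\|\ge\varepsilon$ whenever $2^k\le d^2/\varepsilon$, and in particular whenever $2^k\le L^2/(c_\sigma^2\varepsilon)$. For fixed $\sigma$ and $m=l=\|V\|_F=1$, this matches (4.2) up to a constant.

## 6. Conclusions

The determinants of the matrices $\Upsilon_{k+1}$ converge to $e^{\mathcal I}$. Together with the rank of the solution, $\mathcal I$ bounds the residuals and backward errors of the doubling iteration with no reference to a spectral gap. For dissipative problems it also bounds the absolute error, with no reference to the dimension. The classical quadratic estimates remain better once $2^k$ is well beyond the reciprocal gap.

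The computed values of $\log\det\Upsilon_{k+1}$ approach $\mathcal I$ from below, so a guarantee needs an upper bound such as (4.2). Theorems 3.3 and 4.2 apply to each row of the truncation table of [12] whose DARE is stabilizable and detectable. They do not cover repeated truncation or rounding errors, and we do not claim that the spin-outs observed in [12] are those of Example 5.2. The best constant in front of $r^2$ in (4.1) lies between $1$ and $18$.

## Appendix A. Proof of Lemma 2.1

In (2.2), substitute $\xi=A_\gamma^{-1}(\sqrt{2\gamma}\,x+Bu)$ and $v=u-B^TP\xi$. Then $Vx+Du=C\xi$ and $Fx+Uu=x+\sqrt{2\gamma}\,\xi$. The expression in braces becomes

$$x^TPx+\xi^T\mathcal C(P)\xi+\|v\|^2.\tag{A.1}$$

Hence

$$x^T\Delta x=\min\big\{\xi^T\mathcal C(P)\xi+\|v\|^2:\ M\xi-Bv=\sqrt{2\gamma}\,x\big\}.\tag{A.2}$$

(a) Given $\xi$, take $v=0$ and $x=M\xi/\sqrt{2\gamma}$. Then $\xi^T\mathcal C(P)\xi\ge x^T\Delta x\ge0$.

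(b) Suppose that $w^TM=0$ with $w\ne0$. Then $v_0=B^Tw\ne0$, since $A_\gamma$ is nonsingular. For $\sqrt{2\gamma}\,x=-Bv_0$, every feasible $v$ in (A.2) satisfies $v_0^Tv=\|v_0\|^2$. By (a), $x^T\Delta x\ge\|v_0\|^2$, which forces $\theta\ge1$. So $M$ is nonsingular.

With $S=M^{-T}\mathcal C(P)M^{-1}\ge0$, (A.2) gives

$$\Delta=2\gamma S^{1/2}(I+S^{1/2}GS^{1/2})^{-1}S^{1/2}.$$

If $s=\|B^TSB\|$, it follows that $\theta=s/(1+s)$. Therefore $\Delta\ge2\gamma S/(1+s)=2\gamma(1-\theta)S$.

(c) Let $U_0=A_\gamma^{-1}B$ and $N=I-B^TPU_0$, so that $\det M=\det A_\gamma\det N$. Setting $x=0$ in (A.1) gives

$$\Psi(P)=U_0^T\mathcal C(P)U_0+N^TN .$$

Thus $(\det M)^2\le(\det A_\gamma)^2\det\Psi(P)$, with equality for $P=X$. Since $\Psi(P)\le\Psi(X)$, the claim follows. ∎

## Appendix B. Proof of Lemma 4.1

We have

$$\beta_t=\log\det\big(I+\check G^{1/2}(R^T)^t\check W_t^{-1}R^t\check G^{1/2}\big).$$

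The inequality $\check W_{t+1}\ge R\check W_tR^T$ says that $\|\check W_{t+1}^{-1/2}R\check W_t^{1/2}\|\le1$. Equivalently, $R^T\check W_{t+1}^{-1}R\le\check W_t^{-1}$. So $\beta_t$ is nonincreasing.

For the bound we use an extrapolation argument of Turán type. Let $d\ge1$, and let $Q=R^d$ have eigenvalues $\lambda_1,\dots,\lambda_r$. The remainder of $z^j$ modulo the characteristic polynomial of $Q$ has the Newton form

$$\sum_{i<r}a_{ji}z^i=\sum_{i<r}h_{j-i}(\lambda_1,\dots,\lambda_{i+1})\prod_{s=1}^i(z-\lambda_s).$$

Here $h_{j-i}$ is the complete symmetric polynomial, which has $\binom ji$ monomials. Since $|\lambda_s|\le1$,

$$\sum_i|a_{ji}|\le\sum_i\binom ji2^i\le3^j .$$

Now $Q^j=\sum_{i<r}a_{ji}Q^i$ and $\check W_{rd}=\sum_{i<r}Q^i\check W_d(Q^T)^i$. The Cauchy–Schwarz inequality gives $Q^j\check W_d(Q^T)^j\le9^j\check W_{rd}$. Summing over $j<2r$ yields $\check W_{2rd}\le81^r\check W_{rd}$. Hence

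$$rd\,\beta_{2rd-1}\le\sum_{t=rd}^{2rd-1}\beta_t\le r^2\log81 .$$

Given $t\ge2r-1$, choose $d=\lfloor(t+1)/(2r)\rfloor\ge(t+1)/(4r)$. Then

$$\beta_t\le\beta_{2rd-1}\le\frac{4r^2\log81}{t+1}\le\frac{18r^2}{t+1}.\qquad∎$$
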